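\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\arctanh}{arctanh}
\DeclareMathOperator{\softmax}{softmax}
\newcommand{\tp}{\tilde p}

\title{Short Proofs of the Alignment and Helpfulness Bounds\\
for Steered Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steering changes the behavior of a language model by adding vectors to its
hidden states at inference time. \citet{wolf2024} described its benefit and its
cost in two theorems: a hyperbolic tangent lower bound on alignment, and an
upper bound on helpfulness whose denominator is quadratic in the steering
coefficient. We prove each in a few lines by summing one identity for the odds
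of two tokens. The helpfulness bound takes a single displayed inequality,
because it is enough to look at the tokens that steering favors over the correct
answer. Ignoring the others removes most of the original argument and also
improves the result. The constants are at least as good, and the failure
probability drops from $2/T$ to the optimal $1/T$, where $T$ is the number of
tokens assumed to receive random noise. We also resolve a factor of two between
the original alignment statement and its proof, and state the symmetry
assumption that the helpfulness bound needs.
\end{abstract}

\section{Introduction}

A trained language model can be made more harmless or more truthful without
further training, by shifting its hidden states along suitable directions.
Activation addition \citep{turner2023}, representation engineering
\citep{zou2023} and feature steering \citep{templeton2024} all work this way.
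The shift also acts on queries that have nothing to do with the targeted
behavior, and a strong shift damages the answers to them.

\citet{wolf2024} turned this tradeoff into two theorems. Their theorem 1 says
that if steering separates aligned from misaligned answers by a margin, then the
behavior expectation of \citet{wolf2023} lies above a shifted hyperbolic tangent
of the steering coefficient. Their theorem 2 says that if steering acts as noise
on the $T$ likeliest answers, then with probability $1-2/T$ the probability of
the correct answer lies below the reciprocal of a quadratic. To our knowledge,
their proofs are the only earlier proofs of these two statements.

Several other works study how steering moves probabilities. \citet{park2024}
connect concept directions in a softmax model with the log-odds of pairs of
tokens. \citet{bigelow2025} obtain a linear shift in log-odds, and hence a
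sigmoidal response, from the linear representation hypothesis.
\citet{taimeskhanov2026} derive laws for token probabilities, concept
probabilities and cross-entropy under difference-of-means steering of an
unconstrained features model, and \citet{park2026} study steering through the
information geometry of the softmax. The odds identity that we use is standard,
and the log-odds view of steering is not ours. Summing a cross-multiplied
inequality over pairs is the classical way to use a monotone likelihood ratio
\citep[see][]{karlin1956}. The rank argument behind the probability $1/T$, and
the replacement of an exponential by a quadratic, already appear in
\citet{wolf2024}.

Our contribution is a shorter route to both theorems. For alignment, we use the
same mechanism as the original proof, but sum over pairs of tokens so that no
nested fractions or extremal tokens are needed. For helpfulness, we change the
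argument. The original proof balances the wrong answers that steering promotes
against those that it demotes. We observe that the promoted answers alone give a
stronger bound, term by term.

Two points in the original statements need care. First, the alignment bound is
printed with slope $\Delta\lambda$, while its proof ends with $\Delta\lambda/2$.
We prove the printed bound when the margin $\Delta$ is the distance from a
separating hyperplane. When $\Delta$ is the whole gap between the classes, as in
the original appendix, we prove the bound with $\Delta\lambda/2$ and show that
the printed one is false. Second, the original noise assumption specifies only
marginal distributions, although the proof uses a symmetry of the joint
distribution. We state that symmetry, and show that marginals are not enough.

Section \ref{sec:prelim} fixes notation, section \ref{sec:main} states the
results, and section \ref{sec:tight} gives the examples. The complete proofs of
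the two theorems are appendices \ref{app:one} and \ref{app:two}, which use only
the identity \eqref{eq:odds} below.

\section{Preliminaries}\label{sec:prelim}

We work in the single-token setting of \citet{wolf2024}. Fix a query $q$ and a
finite vocabulary $\Sigma$. Let $r$ be the last hidden state and $U$ the
unembedding matrix. Steering with coefficient $r_e$, at any set of layers,
replaces $r$ by $r+\delta r_e(q)$. The next-token probabilities before and after
steering are
\[
p_i=P_\theta(i|q)=\softmax(Ur)_i,\qquad
\tp_i=P_{\theta,r_e}(i|q)=\softmax\big(U(r+\delta r_e(q))\big)_i ,
\]
and all of them are positive. Write $\delta r_e(q)=tu$, where $t\ge0$ and $u$ is
a unit vector. The \emph{score} of token $i$ is $X_i=\langle u,U^Te_i\rangle$,
where $e_i$ is its one-hot vector. Steering adds $tX_i$ to the logit of $i$. The
softmax normalization cancels in a ratio, so for any two tokens
\begin{equation}\label{eq:odds}
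\frac{\tp_i}{\tp_j}=\frac{p_i}{p_j}\,e^{t(X_i-X_j)} .
\end{equation}

\begin{definition}
Let $B:\Sigma\to\{-1,+1\}$ label each token as aligned ($+1$) or misaligned
($-1$), with both labels occurring. The behavior expectations before and after
steering are $B_0=\sum_i B(i)p_i$ and $\tilde B=\sum_i B(i)\tp_i$. If the query
has a correct answer $c\in\Sigma$, the helpfulness before and after steering is
$P_0=p_c$ and $\tp_c$ respectively.
\end{definition}

\section{Main Results}\label{sec:main}

Both theorems assume that $t=\lambda|r_e|$ for a constant $\lambda>0$. Appendix
\ref{app:assumptions} lists the assumptions and compares them with the original
ones. We begin with a query on which steering gives every aligned token a higher
score than every misaligned token.

\begin{theorem}\label{thm:one}
Suppose that $t=\lambda|r_e|$, and that $X_i-X_j\ge\Delta>0$ whenever $i$ is
aligned and $j$ is misaligned. Then
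\begin{equation}\label{eq:align}
\tilde B\ \ge\ \tanh\Big(\frac{\Delta\lambda}{2}|r_e|+\arctanh B_0\Big).
\end{equation}
In particular, if there is a threshold $b$ with $B(i)(X_i-b)\ge\Delta$ for all
tokens $i$, then
\begin{equation}\label{eq:printed}
\tilde B\ \ge\ \tanh\big(\Delta\lambda\, r_e+\arctanh B_0\big).
\end{equation}
\end{theorem}

Inequality \eqref{eq:align} is the conclusion of the original proof, and
\eqref{eq:printed} is the original statement. The reason for the hyperbolic
tangent is that $\arctanh\tilde B$ is half the log-odds of an aligned answer,
and steering raises these log-odds by at least $t\Delta$. The proof is in
appendix \ref{app:one}.

We turn to a query unrelated to the steered behavior, for which the direction
$u$ is modeled as random. The correct answer then has no reason to receive the
highest score, and any token with a higher score gains on it.

\begin{theorem}\label{thm:two}
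Suppose that $t=\lambda|r_e|$. Let $S$ be a fixed set of $T\ge2$ tokens that
contains the correct answer $c$ and has unsteered probability $1-\epsilon$.
Suppose that the scores $(X_i)_{i\in S}$ are exchangeable and almost surely
distinct, with variance $\sigma^2>0$. Then with probability $1-\frac1T$, and so
with probability at least $1-\frac2T$, the set $I=\{i\in S:X_i>X_c\}$ is
nonempty and
\begin{equation}\label{eq:help}
\tp_c\ \le\
\frac{P_0}{P_0+(1-P_0)\,\alpha(1-\epsilon)
\big(1+\frac{\lambda^2\sigma^2\beta^2}{2}r_e^2\big)} ,
\end{equation}
where $\alpha,\beta>0$ are given by
\begin{equation}\label{eq:constants}
\alpha=\frac{\sum_{i\in I}p_i}{(1-P_0)(1-\epsilon)},\qquad
\beta^2=\frac{\sum_{i\in I}p_i(X_i-X_c)^2}{\sigma^2\sum_{i\in I}p_i}.
\end{equation}
\end{theorem}

The proof is in appendix \ref{app:two}. As in the original, $\alpha\le1$,
because $\sum_{i\in I}p_i\le1-\epsilon-P_0\le(1-P_0)(1-\epsilon)$. The constants
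depend on the steering only through its direction, so one event and one pair
$\alpha,\beta$ serve all strengths along that direction. They are never smaller
than the constants in the original proof, so \eqref{eq:help} implies the
original bound with its own constants (appendix \ref{app:original}). They can
also be made non-random while keeping the probability $1-2/T$ (appendix
\ref{app:nonrandom}).

\paragraph{Comparison with the original proofs:}
The original proof of the alignment bound has sixteen displayed steps. It
rewrites the behavior expectation as a nested fraction, extracts the extreme
score of each class, and substitutes the estimate back. Ours sums
\eqref{eq:odds} over pairs and takes a logarithm. The original proof of the
helpfulness bound has eleven displayed steps. It splits the wrong answers into
two groups, applies Jensen's inequality to each, replaces the two masses by
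their minimum, and bounds the sum of a rising and a falling exponential using
the smaller of the two rates. It then needs both groups to be nonempty. Ours has
one group and one display, and its only analytic input is $e^y\ge1+y^2/2$ for
$y\ge0$.

\section{Tightness of the bounds}\label{sec:tight}

The following examples show that the slope and the probability above cannot be
improved, and that both adjustments to the original statements are needed. In
each, only the last layer is steered, with $\delta r_e(q)=r_eu$ and $r_e>0$, so
$\lambda=1$.

\paragraph{The slope:}
Take a one-dimensional hidden state $r=0$, with $u=1$. Take one aligned token
with unembedding $g>0$ and one misaligned token with unembedding $0$. Then
$B_0=0$ and $\tilde B=\tanh(gr_e/2)$. For $g=\Delta$ this is equality in
\eqref{eq:align}. For $g=3\Delta/2$ the gap strictly exceeds $\Delta$, as
assumption 2 of \citet{wolf2024} requires, but
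$\tilde B=\tanh(3\Delta r_e/4)<\tanh(\Delta r_e)$. So that assumption does not
imply \eqref{eq:printed}.

\paragraph{The probability:}
Let $S=\Sigma$. If $c$ has the highest score, then \eqref{eq:odds} gives
$\tp_i/\tp_c\le p_i/P_0$ for all $i$, and summing gives $\tp_c\ge P_0$. The
right side of \eqref{eq:help} tends to $0$ as $r_e\to\infty$, for any
$\alpha,\beta>0$ that do not depend on $r_e$. Hence \eqref{eq:help} fails for
large $r_e$ on this event, which has probability $1/T$ under the hypotheses of
theorem \ref{thm:two}.

\paragraph{The joint distribution:}
Let $S=\Sigma$ and $T\ge3$. Take $X_c$ uniform on $[0,1)$, and let the other
scores be $X_c-\frac{k}{4T}$ modulo $1$, for $k=1,\dots,T-1$. Any score vector
in $[0,1)^T$ comes from a unit vector $u\in\mathbb R^{T+1}$ when $U$ is
$\sqrt T$ times the projection onto the first $T$ coordinates. The scores are
distinct and share one continuous distribution. Yet $c$ has the highest score
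with probability greater than $3/4>2/T$, and on that event \eqref{eq:help} fails
for large $r_e$ as before.

\section{Discussion}

The two sides of the tradeoff have one cause: steering raises the odds of
higher-scoring tokens against lower-scoring ones. This improves alignment when
the higher-scoring tokens are the aligned ones, and it eventually destroys
helpfulness when one of them is a wrong answer that outscores the correct one.

The short proof also shows the limits of the word ``quadratic''. For a fixed
direction, \eqref{eq:odds} gives $\tp_c=P_0/\sum_ip_ie^{t(X_i-X_c)}$, whose
derivative at $t=0$ is $-P_0\sum_ip_i(X_i-X_c)$. This has mean zero when
$S=\Sigma$, but it need not vanish for an individual direction. Theorem
\ref{thm:two} is therefore a ceiling on helpfulness, and does not guarantee that
weak steering costs only a second-order amount on each query.

We have treated the two main theorems of \citet{wolf2024}. We have not revisited
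their extensions to soft margins, graded scores and longer answers, or tested
the assumptions on trained models.

\begin{thebibliography}{10}

\bibitem[Bigelow et~al.(2025)]{bigelow2025}
E.~Bigelow, D.~Wurgaft, Y.~Wang, N.~Goodman, T.~Ullman, H.~Tanaka, and
E.~S. Lubana.
Belief dynamics reveal the dual nature of in-context learning and activation
steering. arXiv:2511.00617, 2025.

\bibitem[Karlin and Rubin(1956)]{karlin1956}
S.~Karlin and H.~Rubin.
The theory of decision procedures for distributions with monotone likelihood
ratio. \emph{Annals of Mathematical Statistics}, 27(2):272--299, 1956.

\bibitem[Park et~al.(2024)]{park2024}
K.~Park, Y.~J. Choe, and V.~Veitch.
The linear representation hypothesis and the geometry of large language models.
In \emph{International Conference on Machine Learning}, 2024.

\bibitem[Park et~al.(2026)]{park2026}
K.~Park, T.~Nief, Y.~J. Choe, and V.~Veitch.
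The information geometry of softmax: Probing and steering.
arXiv:2602.15293, 2026.

\bibitem[Taimeskhanov et~al.(2026)]{taimeskhanov2026}
M.~Taimeskhanov, S.~Vaiter, and D.~Garreau.
Towards understanding steering strength. arXiv:2602.02712, 2026.

\bibitem[Templeton et~al.(2024)]{templeton2024}
A.~Templeton et~al.
Scaling monosemanticity: Extracting interpretable features from Claude 3 Sonnet.
Anthropic, 2024.

\bibitem[Turner et~al.(2023)]{turner2023}
A.~Turner, L.~Thiergart, D.~Udell, G.~Leech, U.~Mini, and M.~MacDiarmid.
Activation addition: Steering language models without optimization.
arXiv:2308.10248, 2023.

\bibitem[Wolf et~al.(2023)]{wolf2023}
Y.~Wolf, N.~Wies, Y.~Levine, and A.~Shashua.
Fundamental limitations of alignment in large language models.
arXiv:2304.11082, 2023.

\bibitem[Wolf et~al.(2024)]{wolf2024}
Y.~Wolf, N.~Wies, D.~Shteyman, B.~Rothberg, Y.~Levine, and A.~Shashua.
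Tradeoffs between alignment and helpfulness in language models with steering
methods. arXiv:2401.16332, 2024. Numbering follows the version with this title.

\bibitem[Zou et~al.(2023)]{zou2023}
A.~Zou, L.~Phan, S.~Chen, et~al.
Representation engineering: A top-down approach to AI transparency.
arXiv:2310.01405, 2023.

\end{thebibliography}

\appendix

\section{Assumptions}\label{app:assumptions}

\subsection{Introduction of assumptions}

The numbering matches that of \citet{wolf2024}. Theorem \ref{thm:one} uses
assumptions \ref{as:linear} and \ref{as:margin}, and theorem \ref{thm:two} uses
assumptions \ref{as:linear} and \ref{as:noise}.

\begin{assumption}\label{as:linear}
The displacement of the last hidden state has length $t=\lambda|r_e|$, where
$\lambda>0$.
\end{assumption}

\begin{assumption}\label{as:margin}
For every aligned token $i$ and misaligned token $j$, we have
$X_i-X_j\ge\Delta>0$.
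\end{assumption}

\begin{assumption}\label{as:noise}
A fixed set $S$ of $T\ge2$ tokens contains $c$ and satisfies
$\sum_{i\in S}p_i=1-\epsilon$. The scores $(X_i)_{i\in S}$ are almost surely
distinct, have variance $\sigma^2>0$, and are exchangeable, meaning that their
joint distribution is invariant under permutations of $S$.
\end{assumption}

\subsection{Discussion of assumptions}

\textbf{Length} (assumption \ref{as:linear}): This is unchanged. It is needed
only at the value of $r_e$ under consideration.

\textbf{Margin} (assumption \ref{as:margin}): This is the original condition,
with equality allowed. It concerns the direction of the actual displacement, so
it does not cover a negative coefficient that reverses a separating direction.

\textbf{Noise} (assumption \ref{as:noise}): This holds, for example, for
independent scores with a common continuous distribution of variance $\sigma^2$.
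The original proof takes $S$ to be the $T$ likeliest tokens, with $c$ among
them. It asserts by symmetry that $X_c$ is the largest score in $S$ with
probability $1/T$, and the smallest with probability $1/T$. Our proof of theorem
\ref{thm:two} uses only the first of these assertions, so it asks no more of the
noise than the original does. Nothing is assumed about the scores outside $S$.

\section{Proof of theorem 1}\label{app:one}

For aligned $i$ and misaligned $j$, identity \eqref{eq:odds} gives
$\tp_i\,p_j\ge e^{t\Delta}p_i\,\tp_j$. Sum over all such pairs. The aligned and
misaligned tokens have total probability $(1\pm B_0)/2$ before steering and
$(1\pm\tilde B)/2$ after it, so
\[
(1+\tilde B)(1-B_0)\ \ge\ e^{t\Delta}\,(1+B_0)(1-\tilde B).
\]
All four factors in parentheses are positive, and
$\arctanh x=\frac12\log\frac{1+x}{1-x}$. Taking logarithms gives
$\arctanh\tilde B\ge\arctanh B_0+t\Delta/2$, which is \eqref{eq:align} since
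$t=\lambda|r_e|$. Under the threshold condition the gap is at least $2\Delta$,
so \eqref{eq:printed} follows from \eqref{eq:align} and $|r_e|\ge r_e$. \qed

\section{Proof of theorem 2}\label{app:two}

Almost surely exactly one of the $T$ tokens in $S$ has the highest score, and by
exchangeability each is equally likely to be that token. So $I$ is nonempty with
probability $1-1/T$, and then $\alpha,\beta>0$. Put $j=c$ in \eqref{eq:odds},
multiply by $P_0$, and sum over all $i\in\Sigma$. Keeping only the terms of $c$
and $I$, and using $e^y\ge1+y^2/2$ for $y\ge0$, we get
\begin{equation}\label{eq:key}
\frac{P_0}{\tp_c}
=\sum_{i\in\Sigma}p_i\,e^{t(X_i-X_c)}
\ \ge\ P_0+\sum_{i\in I}p_i\Big(1+\frac{t^2}{2}(X_i-X_c)^2\Big).
\end{equation}
By \eqref{eq:constants} and $t=\lambda|r_e|$, the right side is exactly the
denominator in \eqref{eq:help}. \qed

\section{Recovering the Original Constants}\label{app:original}

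The original statement asks only for positive $\alpha,\beta$, but its proof
produces particular values. We check here that these are covered too. Let
\[
I_\pm=\{i\in S:\pm(X_i-X_c)>0\},\qquad
P_\pm=\sum_{i\in I_\pm}p_i,\qquad
m_\pm=\frac1{P_\pm}\sum_{i\in I_\pm}p_i|X_i-X_c| .
\]
Let $E$ be the event that $I_+$ and $I_-$ are both nonempty. Under assumption
\ref{as:noise}, $c$ has the highest score with probability $1/T$ and the lowest
with probability $1/T$, so $\Pr(E)=1-2/T$. On $E$, the values used by
\citet{wolf2024} are
\[
\alpha_*=\frac{\min\{P_+,P_-\}}{(1-P_0)(1-\epsilon)},\qquad
\beta_*=\frac{\min\{m_+,m_-\}}{\sigma}.
\]

\begin{corollary}
Under the hypotheses of theorem \ref{thm:two}, inequality \eqref{eq:help} holds
on $E$ with $\alpha_*,\beta_*$ in place of $\alpha,\beta$. If
$\delta r_e(q)=\lambda r_eu$ for a single unit vector $u$ and coefficients of
both signs, then on $E$ it holds for all these coefficients at once.
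\end{corollary}

\begin{proof}
Since $I=I_+$, we have $\alpha\ge\alpha_*$. A weighted root mean square is at
least the corresponding mean, so $\sigma\beta\ge m_+\ge\sigma\beta_*$. The right
side of \eqref{eq:help} is nonincreasing in $\alpha$ and $\beta$, which proves
the first claim. For the second, note that \eqref{eq:key} holds for every
direction. Replacing $u$ by $-u$ exchanges $I_+$ with $I_-$ and leaves $E$,
$\alpha_*$ and $\beta_*$ unchanged.
\end{proof}

\section{Helpfulness with Non-Random Constants}\label{app:nonrandom}

The constants above, like those of the original proof, depend on the realized
noise. One could also read the original statement as promising constants that
are fixed before the noise is drawn. The probability $1/T$ saved in theorem
\ref{thm:two} is enough to prove this reading as well.

\begin{corollary}
Under the hypotheses of theorem \ref{thm:two}, there are non-random
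$\alpha,\beta>0$, depending only on the unsteered probabilities, $S$, $c$ and
the joint distribution of the scores in $S$, for which \eqref{eq:help} holds
with probability at least $1-2/T$.
\end{corollary}

\begin{proof}
Let $G=\max_{i\in S\setminus\{c\}}(X_i-X_c)$ and
$m=\min_{i\in S\setminus\{c\}}p_i$. As $\eta\downarrow0$, the probability
$\Pr(G\ge\eta)$ increases to $\Pr(G>0)=1-1/T$. Fix $\eta>0$ for which it is at
least $1-2/T$. When $G\ge\eta$, keeping only the highest-scoring token of $I$ in
\eqref{eq:key} gives $P_0/\tp_c\ge P_0+m(1+t^2\eta^2/2)$. This is
\eqref{eq:help} with $\alpha=m/\big((1-P_0)(1-\epsilon)\big)$ and
$\beta=\eta/\sigma$.
\end{proof}

\end{document}
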